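# A square-root threshold for oscillation in a regularization algorithm with monotone parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm of Cho, Latif and Qin approximates a common solution of a monotone inclusion and a fixed point problem. It uses regularization weights $\alpha_n$, step sizes $h_n$ and relaxation parameters $\beta_n$. We ask when its norm convergence can be strengthened to a bound on the oscillation of the iterates. Suppose that the domain is bounded, the steps are exact, $\alpha_n$ decreases slowly (for example $\alpha_n=(n+2)^{-a}$, $0<a<1$), and $h_n,\beta_n$ are monotone in the same direction.

If $h_n$ and $\beta_n$ are within $O(\sqrt{\alpha_n})$ of their limits, then orbits with a constant anchor have uniformly bounded quadratic variation in every Hilbert space. The number of $\varepsilon$-fluctuations is then also uniformly bounded for Meir–Keeler contractions with a given modulus. Otherwise, there is a problem in the Euclidean plane, with a constant anchor, whose orbits have infinite $q$-variation for every $q$. Their number of $\varepsilon$-fluctuations can be made to exceed any prescribed function along a sequence $\varepsilon\to0$.

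**Keywords:** Forward–backward splitting, viscosity approximation, fluctuation, quadratic variation, counterexample.

**MSC:** 47H05, 47H09, 47J25.

## 1. Introduction and Preliminaries

Throughout, $C$ denotes a nonempty closed convex set in a real Hilbert space $H$. The numbers $\lambda\in[0,1)$ and $\kappa>0$ are fixed.

A mapping $T:C\to C$ is *$\lambda$-strictly pseudocontractive* if
$$\|Tx-Ty\|^2\le\|x-y\|^2+\lambda\|(I-T)x-(I-T)y\|^2,\qquad x,y\in C.$$
A mapping $A:C\to H$ is *inverse $\kappa$-strongly monotone* if
$$\langle Ax-Ay,x-y\rangle\ge\kappa\|Ax-Ay\|^2,\qquad x,y\in C.$$
An *$\alpha$-contraction* is an $\alpha$-Lipschitz mapping $S:C\to C$ with $\alpha<1$. Suzuki [18] showed that every Meir–Keeler contraction $S$ of a convex set has a *modulus*, that is, a function $Q:(0,\infty)\to(0,1)$ with
$$\|Sx-Sy\|\le Q(\varepsilon)\|x-y\|\quad\text{whenever }\|x-y\|\ge\varepsilon .$$

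For a maximal monotone operator $B$, put
$$U_\beta=\beta I+(1-\beta)T,\qquad W_h=(I+hB)^{-1}(I-hA).$$
Cho, Latif and Qin [5] studied the process
$$\begin{cases}z_n=\alpha_nSx_n+(1-\alpha_n)U_{\beta_n}x_n,\\ x_{n+1}=(1-\gamma_n)x_n+\gamma_nW_{h_n}z_n,\end{cases}\tag{1.1}$$
allowing summable errors in the evaluation of $W_{h_n}$. For contractions and for Meir–Keeler contractions $S$, their theorems assert norm convergence to a point of $\Omega=Fix(T)\cap(A+B)^{-1}(0)$. The only regularity they require of $h_n$ and $\beta_n$ is that consecutive differences tend to zero. We call a sequence generated by (1.1) from some $x_0\in C$ an *orbit*.

A natural way to strengthen convergence is to limit oscillation. The *$q$-variation* of a sequence is
$$V_q(x)=\sup_{n_0<n_1<\cdots}\ \sum_j\|x_{n_{j+1}}-x_{n_j}\|^q .$$
Its *number of $\varepsilon$-fluctuations*, $J_\varepsilon(x)$, is the supremum of those $M$ for which there are indices $m_1<n_1\le m_2<\dots\le m_M<n_M$ with $\|x_{n_j}-x_{m_j}\|\ge\varepsilon$ for all $j$. Clearly $\varepsilon^qJ_\varepsilon\le V_q$. The same definitions apply to paths.

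Ergodic averages of linear nonexpansive mappings in Hilbert space have bounded quadratic variation [9]; see [1] for uniformly convex spaces. Browder's implicit path [3] with a constant anchor has the same property, by the argument of Halpern [8]. For nonlinear explicit schemes, the closest quantitative results are rates of metastability. These were obtained by Kohlenbach [11] for Halpern's iteration, by Körnlein [14] and by Kohlenbach and Pinto [12] for viscosity methods, and recently by Dumitru and Leuştean [7] for a generalized Halpern iteration. A fluctuation bound is stronger information than a rate of metastability [13].

Two other works are related to our example. Cominetti, Peypouquet and Sorin [6] used a planar rotation to build a nonconvergent Tikhonov flow whose regularization parameter has infinite variation. In [19], the scale $\sqrt{\alpha_n}$ is the threshold for convergence to a solution when resolvent parameters tend to zero. In our setting the parameters $\alpha_n,h_n,\beta_n$ have finite variation, the step sizes stay away from zero, and the orbits converge.

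We use the following conditions on the control sequences.

**(H1)** $\{\alpha_n\}\subset(0,1)$ is nonincreasing, tends to $0$, and satisfies $\alpha_n-\alpha_{n+1}=O(\alpha_n^{2+\sigma})$ for some $\sigma\in(0,1]$.

**(H2)** $0<\gamma\le\gamma_n\le1$, and $\omega_n:=(h_n,\beta_n)$ lies in $\Pi=[h_-,h_+]\times[\lambda,\beta_+]$, where $0<h_-\le h_+<2\kappa$ and $\beta_+<1$. The numbers $\delta_n=|\omega_{n+1}-\omega_n|$ are summable, where $|\cdot|$ is the $\ell^1$ norm.

Write $\omega_*=(h_*,\beta_*)$ for the limit of $\omega_n$. Condition (H1) slightly strengthens a condition of Lions [16]. It implies $\sum\alpha_n=\infty$ and holds for $\alpha_n=(n+2)^{-a}$, $0<a<1$. Thus (H1) and (H2) imply all the restrictions of [5]. We call a problem $(H,C,T,A,B)$ as above *admissible* if $\operatorname{diam}C\le1$, $\Omega\ne\emptyset$, and $W_h(C)\subset C$ for $h\in[h_-,h_+]$.

Under these conditions, we show that a monotone drift of the ratio $h_n/(1-\beta_n)$ destroys every fluctuation bound, already in $\mathbb R^2$, unless the ratio is within $O(\sqrt{\alpha_n})$ of its limit. We then prove bounds when $\sum_{j\ge n}\delta_j=O(\sqrt{\alpha_n})$. The two results give an exact criterion when $h_n$ and $\beta_n$ are monotone in the same direction. To our knowledge this threshold is new.

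Three lemmas will be needed.

**Lemma 1.1** ([2, 4]). *Let $(h,\beta)\in\Pi$. Then $U_\beta$ is nonexpansive. With $c_0=1-h_+/(2\kappa)$, for $x,y\in C$ and $h'>0$,*
$$\|W_hx-W_hy\|^2\le\|x-y\|^2-c_0\|(I-W_h)x-(I-W_h)y\|^2,\tag{1.2}$$
$$\|W_{h'}x-W_hx\|\le\frac{|h'-h|}{h}\|x-W_hx\|.\tag{1.3}$$

Inequality (1.2) says that $W_h$ is averaged. Inequality (1.3) holds because $p=W_hx$ satisfies $p=(I+h'B)^{-1}\big(p+\frac{h'}h(x-p)-h'Ax\big)$.

**Lemma 1.2.** *Let $V$ map a subset of $H$ into $H$. If $V$ is inverse $\kappa'$-strongly monotone, it extends to $H$ with the same property. If $V$ is Lipschitz and strongly monotone, it has a Lipschitz and strongly monotone extension to $H$.*

*Proof.* Apply Kirszbraun's theorem [10] to the nonexpansive mapping $I-2\kappa'V$ in the first case. In the second, apply it to $I-sV$, which has Lipschitz constant less than $1$ for small $s>0$. □

The last lemma uses Hilbert's inequality in the way familiar from triangular truncation [15].

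**Lemma 1.3.** *Let $\operatorname{diam}C\le1$, and let $G:C\to H$ be $\mu$-strongly monotone with $\|Gx\|\le1$ on $C$. If a path $\{\zeta_t\}\subset C$ satisfies $\langle G\zeta_t,\zeta_s-\zeta_t\rangle\ge0$ for $s<t$, then $J_\varepsilon(\zeta)\le\exp(1+2\pi\mu^{-3}\varepsilon^{-4})$.*

*Proof.* Place the origin in $C$. Take $t_1>s_1\ge t_2>\dots\ge t_M>s_M$ such that $u_i=\zeta_{t_i}$ and $v_i=\zeta_{s_i}$ are at least $\varepsilon$ apart. For $j>i$,
$$\|u_j-u_i\|\ge\langle Gv_i,u_j-u_i\rangle\ge\langle Gv_i,v_i-u_i\rangle\ge\langle Gv_i-Gu_i,v_i-u_i\rangle\ge\mu\varepsilon^2 .$$
Hence $m_{ij}=\langle Gu_i,u_j-u_i\rangle$ is nonnegative for $j>i$, and by strong monotonicity is at most $-\mu^3\varepsilon^4$ for $j<i$. The matrix with off-diagonal entries $1/(j-i)$ and zero diagonal has norm at most $\pi$ [17]. Applying this to each of the two terms of $m_{ij}$ gives
$$\mu^3\varepsilon^4M(\log M-1)\le\sum_{i\ne j}\frac{m_{ij}}{j-i}\le2\pi M.\qquad\square$$

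## 2. Main results

We begin with the example. In it, $I-T$ and $A$ contain small rotational terms of opposite sense, which cancel at one value of $h_n/(1-\beta_n)$. Inverse strong monotonicity forces a damping of the order of the square of these terms. That damping is negligible against the anchor when the terms have size $o(\sqrt{\alpha_n})$. A drift of the ratio much larger than $\sqrt{\alpha_n}$ then leaves an uncancelled rotation that dominates the anchor.

**Theorem 2.1.** *Assume (H1) and (H2). Suppose that $\rho_n=h_n/(1-\beta_n)$ is monotone and that its limit $\rho_*$ satisfies*
$$\sup_n\frac{|\rho_n-\rho_*|}{\sqrt{\alpha_n}}=\infty.\tag{2.1}$$
*Let $\Psi:(0,1)\to(0,\infty)$ be arbitrary. Then there are an admissible problem, a constant mapping $S$, and numbers $\varepsilon_j\to0$ such that every orbit satisfies*
$$J_{\varepsilon_j}(x)>\Psi(\varepsilon_j)\quad\text{for all }j.$$
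*In this problem $H=\mathbb R^2$, $C$ is a disc, $T$ is firmly nonexpansive and $B=0$. For $\Psi(\varepsilon)=e^{1/\varepsilon}$, every orbit has $V_q(x)=\infty$ for all $q>0$.*

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$. Let $C=\{|x|\le1/2\}$ and $Sx=u:=1/2$. We measure time by $\tau_n=\sum_{j<n}\gamma_j\alpha_j$.

**Step 1. Windows with large drift.** We find indices $m_k<m_k'$ tending to infinity such that, with $t_k=\alpha_{m_k}$ and $D_k=\rho_{m_k'}-\rho_{m_k}$,
$$\alpha_{m_k'}/t_k\to1,\qquad t_k/D_k^2\to0.\tag{2.2}$$
On the window $[\tau_{m_k},\tau_{m_k'}]$ define the nondecreasing function
$$\theta_k(\tau)=(\rho_n-\rho_{m_k})/D_k\in[0,1],\qquad\tau_n\le\tau<\tau_{n+1}.$$
We also arrange that $\theta_k$ increases by at least $1/6$ on a *middle interval*, whose distance from both ends of the window tends to infinity.

Fix $\mu\in(1,2]$. Let $n_j$ be the first index with $\alpha_{n_j}\le\mu^{-j}$, and put $w_j=\mu^{j/2}|\rho_{n_{j+1}}-\rho_{n_j}|$. If $\{w_j\}$ were bounded, summing a geometric series and using the monotonicity of $\rho_n$ would contradict (2.1). So it is unbounded.

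Since $w_j=O(2^{j/2})$, for each $l$ some $j$ maximizes $w_j2^{-|j-l|}$. This $j$ satisfies $w_j\ge w_l$ and $w_{j\pm1}\le2w_j$. Thus there are arbitrarily large $j$ with $w_j$ arbitrarily large and $w_{j\pm1}\le2w_j$.

For such $j$, the drift of $\rho$ on $[n_{j-1},n_{j+2}]$ is at most $3+2\sqrt2<6$ times its drift on $[n_j,n_{j+1}]$. By (H1), $\alpha_{n_{j+1}}/\alpha_{n_j}\to1/\mu$. Since $\log(\alpha_n/\alpha_{n+1})=o(\alpha_n)$, also $\tau_{n_{j+1}}-\tau_{n_j}\to\infty$. We obtain the windows by taking $\mu=1+1/k$, then $j$ and $w_j$ large enough, and setting $m_k=n_{j-1}$, $m_k'=n_{j+2}$.

**Step 2. The shape of the drift.** Along a subsequence, one of the following holds.

- **(I)** For every $M$ and $L$ there are disjoint closed intervals $\Theta_0<\dots<\Theta_M$ in $[0,1]$ such that, for all large $k$, the function $\theta_k$ stays in each $\Theta_l$ during some time interval of length $L$.
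- **(II)** After translations of time, the windows exhaust $\mathbb R$ and $\theta_k$ converges pointwise to a function $\theta$. This function equals a constant $\theta_-$ on $(-\infty,0)$ and exceeds $\theta_-$ on $(0,\infty)$.

Suppose first that $\theta_k(\tau+1)-\theta_k(\tau)\to0$ uniformly for $\tau$ in the middle intervals. We may assume that the values of $\theta_k$ at the ends of these intervals converge to $y_0$ and $y_1\ge y_0+1/6$. The time spent in any nondegenerate closed subinterval of $(y_0,y_1)$ then tends to infinity, which gives (I).

Otherwise, Helly's theorem gives a subsequence of translates converging pointwise to a nonconstant nondecreasing function $\theta$ on $\mathbb R$. If $\theta$ is constant on a left half-line, one more translation gives (II). If it is not, choose times $s_M>\dots>s_0$ successively with $\theta(s_l+L)<\theta(s_{l+1})$. Small closed neighbourhoods in $[0,1]$ of the intervals $[\theta(s_l),\theta(s_l+L)]$ then give (I).

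**Step 3. An oscillating differential equation.** Let $0<r\le1/16$, $M\in\mathbb N$ and $L\ge3$. We construct $K>0$ and a Lipschitz strongly monotone $N:\mathbb C\to\mathbb C$, with $N0=0$, having the following property. For all large $k$, the equation
$$\xi'=u-\xi-N\xi+iK\theta_k(\tau)\xi\tag{2.3}$$
has a solution $\xi_k$ on a subinterval of the window, with $r/2\le|\xi_k|\le2r$, which makes $M$ fluctuations of size $r/2$ after its first $L$ units of time.

*Case (I).* Choose $\eta>0$ and a Lipschitz function $R:[0,1]\to[r,2r]$ that equals $r$ and $2r$ alternately on the $\eta$-neighbourhoods of $\Theta_0,\dots,\Theta_M$. On the set
$$\Sigma=\{x=\varrho e^{i\varphi}:r\le\varrho\le2r,\ 0\le\varphi\le1\}$$
put
$$Nx=u+x-2R(\varphi)e^{i\varphi}+iK\varphi x.$$
For two points of $\Sigma$,
$$\langle i\varphi_1x_1-i\varphi_2x_2,x_1-x_2\rangle=\varrho_1\varrho_2(\varphi_1-\varphi_2)\sin(\varphi_1-\varphi_2)\ge\tfrac12r^2(\varphi_1-\varphi_2)^2 .$$
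If $c$ is a Lipschitz constant of $2R(\varphi)e^{i\varphi}$ and $K\ge c^2/r^2$, it follows that
$$\begin{aligned}\langle Nx_1-Nx_2,x_1-x_2\rangle&\ge|x_1-x_2|^2-c|\varphi_1-\varphi_2||x_1-x_2|+\tfrac12Kr^2(\varphi_1-\varphi_2)^2\\&\ge\tfrac12|x_1-x_2|^2 .\end{aligned}$$
Moreover, $\langle Nx,x\rangle\ge\varrho^2+\varrho(\frac12\cos1-4r)\ge\varrho^2$. So, with $N0=0$, the mapping $N$ is Lipschitz and strongly monotone on $\Sigma\cup\{0\}$. Take $K$ so large that also $e^{-K}<\eta$, and extend $N$ by Lemma 1.2.

On $\Sigma$, equation (2.3) becomes
$$\varrho'=-2(\varrho-R(\varphi)),\qquad\varphi'=K(\theta_k-\varphi).$$
The solution starting from $r$ at the left end of the window stays in $\Sigma$. Consider a time interval of length $L$ on which $\theta_k\in\Theta_l$. After one unit of time, $\varphi$ is within $\eta$ of $\Theta_l$, and it remains so to the end of the interval. At that end, $\varrho$ is within $e^{-4}r<r/4$ of the value of $R$ on $\Theta_l$. The ends of the $M+1$ intervals give the required fluctuations.

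*Case (II).* Put $Nx=(\frac1{2r}-1+iK\theta_-)x$. With $\theta$ in place of $\theta_k$, equation (2.3) is
$$\xi'=\frac{r-\xi}{2r}+iK(\theta-\theta_-)\xi .$$
Take the solution equal to $r$ on $[-L,0]$, and let $\phi(\tau)=\int_0^\tau(\theta-\theta_-)$. Variation of constants gives
$$|\xi(\tau)-re^{iK\phi(\tau)}|\le r(1-e^{-\tau/(2r)})+\tau/2\le\tau,\qquad\tau\ge0 .$$
Since $\phi(r/5)>0$, we can choose $K$ with $K\phi(r/5)\ge M\pi$. On $[0,r/5]$ the solution then satisfies $4r/5\le|\xi|\le6r/5$ and makes $M$ fluctuations of size $8r/5$. As $\theta_k\to\theta$ in $L^1[-L,r/5]$, the solutions $\xi_k$ with $\xi_k(-L)=r$ converge uniformly to $\xi$ there. They have the required property for large $k$.

**Step 4. Realizing the equation by the algorithm.** Given $r$ and $M$, take $L\ge3$ with $e^{-L}\le r/20$, and take $K,N$ from Step 3. These stay fixed as $k\to\infty$. Define
$$\Lambda_k=\frac{K}{(1-\beta_*)D_k},\qquad F_kx=t_k\Big(\frac{Nx}{2(1-\beta_*)}+i\rho_{m_k}\Lambda_kx\Big),\qquad A_kx=t_k\Big(\frac{Nx}{2h_*}-i\Lambda_kx\Big).$$
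Both mappings vanish at $0$ and are strongly monotone with constant at least $ct_k$, where $c>0$ does not depend on $k$. Their Lipschitz constants are $O(\ell_k)$, where $\ell_k=t_k(1+1/|D_k|)$. By (2.2),
$$\ell_k^2=o(t_k).\tag{2.4}$$
Put $\kappa'=\max\{\kappa,1\}$. By (2.4), both mappings are inverse $2\kappa'$-strongly monotone for large $k$.

Consider any admissible problem on $C$ with $B=0$ such that $I-T=F_k$ and $A=A_k$ on the annulus
$$\Gamma(r)=\{r/4\le|x|\le4r\}.$$
We claim that every orbit has $J_{r/4}(x)\ge M$ once $k$ exceeds a bound that is independent of this problem.

Apply the $n$-th step of (1.1) to $x=\xi_k(\tau_n)$. The intermediate point is
$$z=x+\alpha_n(u-x)-(1-\alpha_n)(1-\beta_n)F_kx .$$
We have $|z-x|=O(\ell_k)$, so $z\in\Gamma(r)$ and $Az=A_kx+O(\ell_k^2)$. Furthermore, uniformly on the window,
$$\begin{aligned}(1-\beta_n)F_kx+h_nA_kx&=t_k\Big[\Big(\frac{1-\beta_n}{2(1-\beta_*)}+\frac{h_n}{2h_*}\Big)Nx-\frac{1-\beta_n}{1-\beta_*}\,iK\theta_k(\tau_n)x\Big]\\&=\alpha_n\big[Nx-iK\theta_k(\tau_n)x+o(1)\big].\end{aligned}$$
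By (2.4), the step therefore sends $x$ to
$$x+\gamma_n\alpha_n\big[u-x-Nx+iK\theta_k(\tau_n)x+o(1)\big]=\xi_k(\tau_{n+1})+o(\gamma_n\alpha_n).$$
The equality holds because, on $[\tau_n,\tau_{n+1})$, the field in (2.3) is autonomous, and it is bounded and Lipschitz on $C$ uniformly in $k$.

Each step of (1.1) has Lipschitz constant at most $1-\gamma_n\alpha_n$. Let $\tau_m$ be the first grid point in the domain of $\xi_k$. By induction, every orbit satisfies
$$|x_n-\xi_k(\tau_n)|\le e^{-(\tau_n-\tau_m)}+o(1)$$
throughout that domain. After the first $L$ units of time, this is at most $r/20+o(1)$. The mesh tends to zero and $\xi_k$ has bounded speed, so the claim follows.

**Step 5. Joining the scales.** Let $r_1=1/16$. Given $r_j$, apply Step 4 with $r=r_j$ and $M>\Psi(r_j/4)$. Call the resulting mappings $F^j$ and $A^j$. If $V$ is either of them, then
$$\langle Vx,x\rangle-\kappa'|Vx|^2\ge\tfrac12\langle Vx,x\rangle,$$
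and the right side has a positive minimum on $\Gamma(r_j)$. Hence there is $s_j>0$ such that
$$\langle Vx-v,x-y\rangle\ge\kappa'|Vx-v|^2\qquad\text{for }x\in\Gamma(r_j),\ |y|\le s_j,\ |v|\le s_j.\tag{2.5}$$
Choose $r_{j+1}>0$ with $4r_{j+1}<\min\{s_j,r_j/4\}$.

Define $F=F^j$ and $A=A^j$ on the disjoint annuli $\Gamma(r_j)$, and set $F0=A0=0$. On this set $|Fy|\le|y|$ and $|Ay|\le|y|$, so (2.5) applies to points in different annuli. Thus $F$ and $A$ are inverse $\kappa'$-strongly monotone. Extend them to $\mathbb C$ by Lemma 1.2.

Then $T=I-F$ is firmly nonexpansive. Both $T$ and $I-hA$, for $h\in[h_-,h_+]$, are nonexpansive and fix $0$, so they preserve $C$. The problem is admissible, and Step 4 gives the conclusion with $\varepsilon_j=r_j/4$. □

We now show that the scale $\sqrt{\alpha_n}$ cannot be lowered, treating contractions first.

**Theorem 2.2.** *Assume (H1), (H2), and that for some $L_0$,*
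$$\sum_{j\ge n}\delta_j\le L_0\sqrt{\alpha_n}\quad\text{for all }n.\tag{2.6}$$
*Let $\{x_n\}$ be an orbit of an admissible problem.*

*(i) If $S$ is an $\alpha$-contraction, then $J_\varepsilon(x)$ has a bound depending only on $\varepsilon$, $\alpha$, $\lambda$, $\kappa$ and the control sequences.*

*(ii) If $S$ is constant, then $V_2(x)$ has a bound depending only on $\lambda$, $\kappa$ and the control sequences.*

*Proof.* The constants in $\lesssim$ and $O(\cdot)$ depend only on $\alpha,\lambda,\kappa$ and the control sequences. In (ii) we take $\alpha=0$.

**Step 1. Frozen parameters.** For $t\in(0,1)$ and $\omega=(h,\beta)\in\Pi$, set
$$Z_{t,\omega}=tS+(1-t)U_\beta,\qquad\Phi_{t,\omega}=W_hZ_{t,\omega},\qquad d_{t,\omega}=Z_{t,\omega}-\Phi_{t,\omega}.$$
The mapping $\Phi_{t,\omega}$ has Lipschitz constant at most $1-(1-\alpha)t$. Let $p(t,\omega)$ be its fixed point, and put
$$\zeta(t,\omega)=Z_{t,\omega}p(t,\omega),\qquad d(t,\omega)=\zeta(t,\omega)-p(t,\omega).$$

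Let $x\in C$ and $r=\|x-\Phi_{t,\omega}x\|$. Then
$$(1-\beta_+)\|x-Tx\|\le\|x-U_\beta x\|\le\|d_{t,\omega}x\|+r+t.\tag{2.7}$$
Together with (1.3), this gives
$$\|Z_{t',\omega'}x-Z_{t,\omega}x\|+\|\Phi_{t',\omega'}x-\Phi_{t,\omega}x\|\lesssim|t-t'|+|\omega-\omega'|\big(\|d_{t,\omega}x\|+r+t\big).\tag{2.8}$$
We also have
$$\|x-p(t,\omega)\|\lesssim r/t,\qquad\|d_{t,\omega}x-d(t,\omega)\|\lesssim r/\sqrt t.\tag{2.9}$$
The first estimate follows from contractivity. For the second, write $p=p(t,\omega)$ and use (1.2):
$$c_0\|d_{t,\omega}x-d(t,\omega)\|^2\le\|x-p\|^2-\|\Phi_{t,\omega}x-p\|^2\le2r\|x-p\|.$$

Put $F_\omega=I-U_\beta W_h$, $G_\omega=I-SW_h$ and $\hat t=t/(1-t)$. Then
$$F_\omega\zeta(t,\omega)+\hat t\,G_\omega\zeta(t,\omega)=0.\tag{2.10}$$
The mapping $G_\omega$ is $(1-\alpha)$-strongly monotone and bounded by $1$ on $C$. By (1.2),
$$\begin{aligned}\langle F_\omega x-F_\omega y,x-y\rangle&\ge\tfrac12\big(\|x-y\|^2-\|W_hx-W_hy\|^2\big)\\&\ge\tfrac{c_0}2\|(I-W_h)x-(I-W_h)y\|^2 .\end{aligned}$$
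For $s<t\le1/2$, subtract the two equations (2.10) and pair with $\Delta=\zeta(s,\omega)-\zeta(t,\omega)$. This yields
$$s\|\Delta\|^2+\|d(s,\omega)-d(t,\omega)\|^2\lesssim(t-s)\langle G_\omega\zeta(t,\omega),\Delta\rangle.\tag{2.11}$$
Finally, for $x^*\in\Omega$, (1.2) and convexity give
$$c_0\|d(t,\omega)\|^2\le\|\zeta(t,\omega)-x^*\|^2-\|p(t,\omega)-x^*\|^2\le t.$$
In particular, $d(t,\omega)\to0$ as $t\to0$.

**Step 2. The amplitude at each scale.** Write $\zeta_t=\zeta(t,\omega_*)$, $t_k=2^{-k}$ and $\mathcal T_k=[t_k/4,4t_k]$. For $k\ge3$ define
$$e_k=\sup_{s<t,\ s,t\in\mathcal T_k}\langle G_{\omega_*}\zeta_t,\zeta_s-\zeta_t\rangle\in[0,1],\qquad\eta_k=t_k^{\sigma/2}+\sum_{j\ge0}2^{-j/2}\sqrt{e_{k+j}} .$$
Note that $\sqrt{t_k}\le\eta_k\lesssim1$. By (2.11), the path $\zeta_t$ has diameter $O(\eta_k)$ on $\mathcal T_k$. Summing the dyadic differences of $d$ in (2.11) gives
$$\|d(t,\omega_*)\|\lesssim\sqrt{t_k}\,\eta_k,\qquad t\in\mathcal T_k.$$

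Let $\mathcal P_k$ be the set of $(t,\omega)\in[t_k/2,2t_k]\times\Pi$ with $|\omega-\omega_*|\le2L_0\sqrt{t_k}$. Take such a pair and put $x=p(t,\omega_*)$. By (2.8), replacing $\omega_*$ with $\omega$ changes $Zx$ and $\Phi x$ by $O(t_k\eta_k)$. So (2.9) gives, for every $s\in\mathcal T_k$,
$$\|d(t,\omega)\|\lesssim\sqrt{t_k}\,\eta_k,\qquad\|p(t,\omega)-\zeta_s\|+\|\zeta(t,\omega)-\zeta_s\|\lesssim\eta_k.\tag{2.12}$$
Applying (2.8) and (2.9) once more, now at $p(t,\omega)$, we get
$$\|p(t,\omega)-p(t,\omega')\|\lesssim\eta_k|\omega-\omega'|/\sqrt{t_k},\qquad(t,\omega),(t,\omega')\in\mathcal P_k.\tag{2.13}$$

**Step 3. The speed of the orbit.** Write $\Phi_n=\Phi_{\alpha_n,\omega_n}$, $p_n=p(\alpha_n,\omega_n)$ and $r_n=\|x_n-\Phi_nx_n\|$. Then $\|x_{n+1}-x_n\|=\gamma_nr_n$, and
$$\|x_{n+1}-\Phi_nx_{n+1}\|\le(1-\gamma_n)r_n+(1-(1-\alpha)\alpha_n)\gamma_nr_n .$$
By (2.8),
$$r_{n+1}\le(1-\gamma(1-\alpha)\alpha_n)r_n+O\Big(\alpha_n-\alpha_{n+1}+\delta_n\big(\|d_{\alpha_n,\omega_n}x_{n+1}\|+r_n+\alpha_n\big)\Big).\tag{2.14}$$

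Divide the indices into blocks $I_k=\{n:t_k/2<\alpha_n\le t_k\}$. By (H1), there is $k_0\ge3$ such that $|I_{k-1}|\gtrsim t_k^{-1-\sigma}$ for $k\ge k_0$. The earlier blocks contain a bounded number of indices and may be discarded in both (i) and (ii).

Fix $k\ge k_0$. For $n,n'\in I_{k-1}\cup I_k$, (2.6) gives $(\alpha_n,\omega_{n'})\in\mathcal P_k$. So (2.9) and (2.12) give
$$\|d_{\alpha_n,\omega_n}x_{n+1}\|\lesssim\sqrt{t_k}\,\eta_k+r_n/\sqrt{t_k}.$$
With $\nu=1-\gamma(1-\alpha)t_k/2$, inequality (2.14) becomes
$$r_{n+1}\le\nu\big(1+O(\delta_n/\sqrt{t_k})\big)r_n+O\big(\alpha_n-\alpha_{n+1}+\sqrt{t_k}\,\eta_k\delta_n\big).$$
By (2.6), the product of the factors $1+O(\delta_n/\sqrt{t_k})$ over the two blocks is bounded. Iterate from $m=\min I_{k-1}$, where $r_m\le1$. For $n\in I_k$ we obtain $r_n\lesssim f_n+g_n$, where
$$f_n=\nu^{n-m}+\sum_{j=m}^{n-1}\nu^{n-1-j}(\alpha_j-\alpha_{j+1}),\qquad g_n=\sqrt{t_k}\,\eta_k\sum_{j=m}^{n-1}\nu^{n-1-j}\delta_j .$$
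Here $\nu^{|I_{k-1}|}\le\exp(-ct_k^{-\sigma})$ for some $c>0$, and $\sum_{j\ge0}\nu^j\lesssim1/t_k$. Hence (H1) and (2.6) give
$$f_n\lesssim t_k^{1+\sigma}\le t_k\eta_k^2,\qquad g_n\lesssim t_k\eta_k,\qquad\sum_{n\in I_k}f_n\lesssim1,\qquad\sum_{n\in I_k}g_n\lesssim\eta_k.\tag{2.15}$$
Combining these with (2.9) and (2.12), we conclude that
$$\sum_{n\in I_k}r_n\lesssim1,\qquad\|x_n-\zeta_{t_k}\|\lesssim\eta_k\quad(n\in I_k).\tag{2.16}$$

**Step 4. Proof of (i).** By (2.11), Lemma 1.3 applies to $\{\zeta_t\}_{t\le1/2}$. If $e_k>\varepsilon'$, this path has an $\varepsilon'$-fluctuation inside $\mathcal T_k$. The intervals $\mathcal T_k$ with $k$ in one residue class modulo $4$ have disjoint interiors. So for each $\varepsilon'>0$, the number of $k$ with $e_k>\varepsilon'$ is uniformly bounded. Truncating the series that defines $\eta_k$ shows the same for $\eta_k$.

By (2.16), all but a bounded number of blocks therefore satisfy $\|x_n-\zeta_{t_k}\|\le\varepsilon/4$ for all $n\in I_k$. In any family of $\varepsilon$-fluctuations, each exceptional block contains $O(1/\varepsilon)$ of them, by (2.16), and contains exactly one endpoint of at most two more. The remaining fluctuations yield $\varepsilon/2$-fluctuations of $\{\zeta_{t_k}\}$, whose number is bounded by Lemma 1.3.

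**Step 5. Variation of the fixed points.** Now let $S\equiv u$, and put $E(x)=\|x-u\|^2$. Then $G_\omega x=x-u$ and
$$2\langle x-u,y-x\rangle=E(y)-E(x)-\|y-x\|^2.\tag{2.17}$$
By (2.11), $\|\zeta_s-\zeta_t\|^2\le E(\zeta_s)-E(\zeta_t)$ for $s<t\le1/2$. Thus this path has quadratic variation at most $1$. Also $2e_k\le E(\zeta_{t_k/4})-E(\zeta_{4t_k})$, so $\sum e_k\le2$. By Young's convolution inequality,
$$\sum_k\eta_k^2\lesssim1.\tag{2.18}$$

We show next that $E(\zeta(t,\omega))$ varies by only $O(\eta_k^2)$ over $\mathcal P_k$. Let $\zeta=\zeta(t,\omega)$ with $(t,\omega)\in\mathcal P_k$. From (1.3), (2.7) and (2.12),
$$\|F_{\omega_*}\zeta-F_\omega\zeta\|\lesssim t_k\eta_k.$$
For $s\in\mathcal T_k$, the monotonicity of $F_{\omega_*}$, together with (2.10) and (2.12), gives
$$0\le\langle F_{\omega_*}\zeta-F_{\omega_*}\zeta_s,\zeta-\zeta_s\rangle\le(\hat s-\hat t\,)\langle\zeta_s-u,\zeta-\zeta_s\rangle+O(t_k\eta_k^2).$$
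Taking $s=4t_k$ and $s=t_k/4$ and using (2.17), we obtain
$$E(\zeta_{4t_k})-O(\eta_k^2)\le E(\zeta)\le E(\zeta_{t_k/4})+O(\eta_k^2).$$
The two outer values of $E$ differ by $O(\eta_k^2)$, by (2.17) and the definition of $e_k$. This proves the assertion.

It now follows from (2.11) and (2.17) that $\|\zeta(s,\omega)-\zeta(t,\omega)\|^2\lesssim\eta_k^2|t-s|/t_k$ on $\mathcal P_k$. The same bound holds for $p=W_h\zeta$. With (2.13) and (2.6), we get, for $i\le j$ in $I_k$,
$$\|p_i-p_j\|^2\lesssim\eta_k^2\Big(\frac{\alpha_i-\alpha_j}{t_k}+\frac1{\sqrt{t_k}}\sum_{n=i}^{j-1}\delta_n\Big).\tag{2.19}$$

**Step 6. Proof of (ii).** Call $n\in I_k$ *quiet* if $g_n\le f_n$. At a quiet index, (2.9) and (2.15) give $r_n+\|x_n-p_n\|\lesssim\eta_k^2$. At any other index, $r_n\lesssim g_n$.

Let $i<j$ lie in $I_k$, and let $i'$ and $j'$ be the first and last quiet indices in $[i,j)$. Then
$$\|x_j-x_i\|\lesssim\sum_{n=i}^{j-1}g_n+\|p_{j'}-p_{i'}\|+\eta_k^2,$$
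where the middle term is omitted if there is no quiet index. Since also $\|x_j-x_i\|\le\sum_{n=i}^{j-1}r_n$, we have
$$\|x_j-x_i\|^2\lesssim\Big(\sum_{n=i}^{j-1}g_n\Big)^2+\|p_{j'}-p_{i'}\|^2+\eta_k^2\sum_{n=i}^{j-1}r_n .$$
By (2.15), (2.16) and (2.19), the quadratic variation of the orbit on $I_k$ is $O(\eta_k^2)$.

By (2.16), an increment from $I_k$ to a later block $I_l$ has square
$$O\big(\eta_k^2+\eta_l^2+\|\zeta_{t_k}-\zeta_{t_l}\|^2\big).$$
In any partition, each block contains an endpoint of at most two such increments. So (2.18) and the bound on the quadratic variation of $\zeta_t$ give $V_2(x)\lesssim1$. □

The Meir–Keeler case follows by comparing two orbits, in the spirit of [18].

**Theorem 2.3.** *Assume (H1), (H2) and (2.6). Let $S$ be a Meir–Keeler contraction with modulus $Q$. For every orbit of an admissible problem, $J_\varepsilon(x)$ has a bound depending only on $\varepsilon$, $Q(\varepsilon/8)$, $\lambda$, $\kappa$ and the control sequences.*

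*Proof.* We may assume $\varepsilon\le1$. Put $\eta=\varepsilon/8$ and $c=(1-Q(\eta))\eta$. Since $S$ is nonexpansive,
$$\|Sx-Sy\|\le Q(\eta)\|x-y\|+c,\qquad x,y\in C.$$
The mapping $S'=(1-c)S+cx_0$ is a $(1-c)$-contraction, and $\|Sx-S'y\|\le2\eta$ whenever $\|x-y\|\le2\eta$. By induction, the orbit $\{x_n'\}$ generated with $S'$ from $x_0$ satisfies $\|x_n-x_n'\|\le2\eta$ for all $n$. Hence $J_\varepsilon(x)\le J_{\varepsilon/2}(x')$, and Theorem 2.2(i) applies. □

The three theorems combine into an exact criterion.

**Corollary 2.4.** *Assume (H1) and (H2), and let $\{h_n\}$ and $\{\beta_n\}$ be both nonincreasing or both nondecreasing. For orbits of admissible problems, the following are equivalent.*

*(a) $|h_n-h_*|+|\beta_n-\beta_*|=O(\sqrt{\alpha_n})$.*

*(b) The orbits with constant $S$ have uniformly bounded quadratic variation.*

*(c) Every orbit in $\mathbb R^2$ with constant $S$ has finite $q$-variation for some $q>0$.*

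*(d) For each $Q$ and $\varepsilon$, the number $J_\varepsilon(x)$ is uniformly bounded over all orbits for which $S$ has modulus $Q$.*

*Proof.* By monotonicity, (a) is the same as (2.6). So it implies (b) and (d), and (b) implies (c). Both partial derivatives of $h/(1-\beta)$ have positive lower bounds on $\Pi$. Hence $\rho_n$ is monotone, and the failure of (a) implies (2.1). Theorem 2.1 then contradicts both (c) and (d). □

**Corollary 2.5.** *Let $0<a<1$, $b>0$, and let $c_1,c_2\ge0$ be not both zero. Suppose that (H2) holds and*
$$\alpha_n=(n+2)^{-a},\qquad h_n=h_*+c_1(n+2)^{-b},\qquad\beta_n=\beta_*+c_2(n+2)^{-b}.$$
*Then each of (b), (c), (d) holds if and only if $b\ge a/2$.*

**Remark 2.6.** The threshold comes from the interaction of the two operators in (1.1). Suppose that $A=B=0$, and put $s_n=\alpha_n+(1-\alpha_n)(1-\beta_n)/(1-\lambda)$. The step with parameters $(\alpha_n,\beta_n,\gamma_n)$ equals the step with parameters $(\alpha_n/s_n,\lambda,s_n\gamma_n)$. For the sequences of Corollary 2.5, $\alpha_n/s_n$ satisfies (H1) from some index on. So in this case the bounds of Theorems 2.2 and 2.3 hold for every $b>0$.

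**Remark 2.7.** The orbits in Theorem 2.1 converge in norm by [5, Theorem 2.1]. The proof there obtains $r_n\to0$ from a lemma that requires $\limsup\gamma_n<1$. Under (H1) and (H2), this limit follows from (2.14) without that requirement. None of our theorems relies on the convergence result.

**Remark 2.8.** Condition (H1) excludes $\alpha_n=1/(n+2)$. We also leave undecided the sequences that satisfy neither (2.6) nor the hypotheses of Theorem 2.1, such as slowly convergent $h_n$ and $\beta_n$ with $\rho_n$ constant.

## References

[1] J. Avigad, J. Rute, *Oscillation and the mean ergodic theorem for uniformly convex Banach spaces*, Ergodic Theory Dynam. Systems, **35** (2015), 1009–1027.

[2] H. H. Bauschke, P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, (2017).

[3] F. E. Browder, *Convergence of approximants to fixed points of nonexpansive nonlinear mappings in Banach spaces*, Arch. Rational Mech. Anal., **24** (1967), 82–90.

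[4] F. E. Browder, W. V. Petryshyn, *Construction of fixed points of nonlinear mappings in Hilbert space*, J. Math. Anal. Appl., **20** (1967), 197–228.

[5] S. Y. Cho, A. Latif, X. Qin, *Regularization iterative algorithms for monotone and strictly pseudocontractive mappings*, J. Nonlinear Sci. Appl., **9** (2016), 3909–3919.

[6] R. Cominetti, J. Peypouquet, S. Sorin, *Strong asymptotic convergence of evolution equations governed by maximal monotone operators with Tikhonov regularization*, J. Differential Equations, **245** (2008), 3753–3763.

[7] N. Dumitru, L. Leuştean, *Rates of metastability for a generalization of the Halpern iteration*, arXiv:2611.27798, (2026).

[8] B. Halpern, *Fixed points of nonexpanding maps*, Bull. Amer. Math. Soc., **73** (1967), 957–961.

[9] R. L. Jones, I. V. Ostrovskii, J. M. Rosenblatt, *Square functions in ergodic theory*, Ergodic Theory Dynam. Systems, **16** (1996), 267–305.

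[10] M. D. Kirszbraun, *Über die zusammenziehende und Lipschitzsche Transformationen*, Fund. Math., **22** (1934), 77–108.

[11] U. Kohlenbach, *On quantitative versions of theorems due to F. E. Browder and R. Wittmann*, Adv. Math., **226** (2011), 2764–2795.

[12] U. Kohlenbach, P. Pinto, *Quantitative translations for viscosity approximation methods in hyperbolic spaces*, arXiv:2102.03981, (2021).

[13] U. Kohlenbach, P. Safarik, *Fluctuations, effective learnability and metastability in analysis*, Ann. Pure Appl. Logic, **165** (2014), 266–304.

[14] D. Körnlein, *Quantitative strong convergence for the hybrid steepest descent method*, arXiv:1610.00517, (2016).

[15] S. Kwapień, A. Pełczyński, *The main triangle projection in matrix spaces and its applications*, Studia Math., **34** (1970), 43–68.

[16] P.-L. Lions, *Approximation de points fixes de contractions*, C. R. Acad. Sci. Paris Sér. A–B, **284** (1977), A1357–A1359.

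[17] H. L. Montgomery, R. C. Vaughan, *Hilbert's inequality*, J. London Math. Soc. (2), **8** (1974), 73–82.

[18] T. Suzuki, *Moudafi's viscosity approximations with Meir–Keeler contractions*, J. Math. Anal. Appl., **325** (2007), 342–352.

[19] *Sharp vanishing-resolvent thresholds for viscosity equilibrium and split fixed-point iterations*, preprint, arXiv:2612.09454, (2026).
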